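# The residual method for the matrix $p$-th root: radii of convergence of optimal order, and a global theorem for separable problems

Claude

*Autonomous unpublished manuscript*

## Abstract

De Abreu and Raydan proved that the spectral residual method, without line search, converges locally for systems whose variables separate. They deduced local convergence to the positive definite $p$-th root of a symmetric positive definite matrix $A$ from starting matrices that commute with $A$. We strengthen both results. For separable systems, convergence is global and R-linear if the secant slopes of each equation are positive and vary by a factor less than 2. No larger constant works. For the $p$-th root, with a first step no longer than the one they recommend, the method converges from every real matrix within Frobenius distance $\lambda_{\min}^{1/p}\kappa^{-(p-2)/p}/(51p)$ of the root. Here $\lambda_{\min}$ and $\kappa$ are the smallest eigenvalue and the condition number of $A$. For commuting starting matrices the exponent $(p-2)/p$ improves to $\max\{p-3,0\}/(2p)$. Both exponents are optimal in the worst case over real, not necessarily symmetric, starting matrices and over the admitted first steps.

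**Key words:** Nonlinear matrix equations, $p$-th roots of matrices, Barzilai-Borwein step length, radius of convergence.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite (SPD), and let $p\ge2$ be an integer. We study the computation of the SPD zero $X_r$ of

$$F(X)=X^p-A. \tag{1}$$

Applications and factorization methods are surveyed in [6]. For large matrices, De Abreu and Raydan [5] proposed the residual method of [8], which uses the Barzilai-Borwein step length [1] and needs only matrix products. For a map $F$ on a Euclidean space it reads as follows.

**Algorithm 1** (Residual method without line search)

1. Choose $x_0$ and $\alpha_0\neq0$.
2. For $k=0,1,\dots$, while $F(x_k)\ne0$, set
$$s_k=-F(x_k)/\alpha_k,\qquad x_{k+1}=x_k+s_k,\qquad \alpha_{k+1}=\frac{\langle s_k,F(x_{k+1})-F(x_k)\rangle}{\langle s_k,s_k\rangle}.$$

If a zero is reached, the sequence is continued as a constant. The method *breaks down* if $\alpha_k=0$ while $F(x_k)\neq0$. Matrices carry the Frobenius inner product and norm.

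Theorem 1 of [5] gives local convergence for separable systems $f_i(x_i)=0$ of class $C^1$ with positive derivatives at the solution. Theorem 3 of [5] deduces local convergence for (1) when $X_0$ and $A$ are diagonal in a common orthonormal basis. The authors remark that the neighborhood shrinks as $p$ grows, but they do not estimate it.

For strictly convex quadratics, convergence was proved in [11] and R-linear rates in [4, 10]. Local R-linear convergence for nonquadratic functions was proved in [3]. The strongest local result we know is due to Yang and Yuan [12]. If a gradient map has an SPD strict derivative at a zero, with condition number $\chi$, then every number between $(\chi-1)/(\chi+1)$ and 1 is a local R-linear rate. On symmetric matrices (1) is a gradient map, so this already removes commutativity for symmetric starts sufficiently close to $X_r$. To our knowledge these local analyses give no explicit radius of convergence for (1). Globally, Burdakov, Dai and Huang [2] found a cycle for one increasing equation whose slopes vary by a factor of about $7.35$. A different gradient iteration, with a small constant step, computes the square root from noncommuting SPD starts [7].

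We determine the order of the radius for (1). Let $\lambda_{\min}$, $\lambda_{\max}$ be the extreme eigenvalues of $A$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. We assume

$$\alpha_0\ge0.8\,p\,\lambda_{\max}^{(p-1)/p}, \tag{2}$$

where equality is the choice made in [5]. We prove that Algorithm 1 converges to $X_r$ whenever

$$\|X_0-X_r\|\le\frac{\lambda_{\min}^{1/p}}{51p}\,\kappa^{-\nu},\qquad
\nu=\begin{cases}(p-2)/p&\text{for arbitrary real }X_0,\\ \max\{p-3,0\}/(2p)&\text{if }X_0A=AX_0,\end{cases} \tag{3}$$

and that neither exponent can be lowered under these hypotheses. The radius does not depend on $n$. Measured in units of $\lambda_{\min}^{1/p}$, it can be taken independent of $\kappa$ exactly when $p=2$, or when $p\le3$ for commuting starts.

Section 2 contains the global theorem for separable problems and a general convergence estimate. Section 3 proves convergence under (2) and (3), and Section 4 gives some consequences. Section 5 shows that the constant 2 and the exponents $\nu$ are optimal. Section 6 lists what remains open.

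## 2 A general analysis for separable problems and their perturbations

Let $F(x)=(f_1(x_1),\dots,f_n(x_n))^T$, where

$$0<m_i\le\frac{f_i(a)-f_i(b)}{a-b}\le M_i\qquad\text{for all real } a\ne b. \tag{4}$$

Then $F$ has a unique zero $r$. Order the equations so that $m_1\le\dots\le m_n$, and put $M=\max_iM_i$.

Let $R_{i,k}$ be the $i$-th component of $F(x_k)$. Let $\sigma_{i,k}\in[m_i,M_i]$ be the secant slope of $f_i$ over step $k$, with $\sigma_{i,k}=m_i$ if that variable does not move. As observed in [5],

$$R_{i,k+1}=\Big(1-\frac{\sigma_{i,k}}{\alpha_k}\Big)R_{i,k},\qquad \alpha_{k+1}=\frac{\sum_i\sigma_{i,k}R_{i,k}^2}{\sum_iR_{i,k}^2}. \tag{5}$$

The next proof adapts the induction over components of Raydan [11], in the quantitative form of Li and Sun [10].

**Theorem 1** *Assume (4) with $M_i<2m_i$ for every $i$, and let*
$$\max\{1-m_1/M,\ \max_iM_i/m_i-1\}<\theta<1.$$
*For every $x_0$ and every $\alpha_0\ne0$, Algorithm 1 converges to $r$ and $\|F(x_k)\|\le C\theta^k\|F(x_0)\|$. The constant $C$ depends only on $\theta$, $\alpha_0$ and the numbers $m_i,M_i$.*

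**Proof.** By (5), $\alpha_k\in[m_1,M]$ for $k\ge1$. Hence there is no breakdown, and each factor $1-\sigma_{i,k}/\alpha_k$ has modulus at most $B=1+M/\min\{m_1,|\alpha_0|\}$. Choose $D\ge1$ with $(1+D^{-2})M_i/m_i\le1+\theta$ for all $i$, and measure residuals in units of $\|F(x_0)\|$.

Suppose that $C_i\ge1$ and $\sum_{j<i}R_{j,k}^2\le C_i^2\theta^{2k}$ for all $k$. For $i=1$ take $C_1=1$. We claim that $|R_{i,k}|\le C'\theta^k$ for all $k$, where $C'=(B/\theta)^2DC_i$.

The claim holds for $k=0,1$. Assume it at $k+1$. If $|R_{i,k}|\le DC_i\theta^k$, then
$$|R_{i,k+2}|\le B^2DC_i\theta^k=C'\theta^{k+2}.$$
Otherwise the indices $j\ge i$ carry at least the fraction $1/(1+D^{-2})$ of the weight in (5). Then $m_i/(1+D^{-2})\le\alpha_{k+1}\le M$, so $|1-\sigma_{i,k+1}/\alpha_{k+1}|\le\theta$. Again $|R_{i,k+2}|\le C'\theta^{k+2}$.

We may therefore take $C_{i+1}=C_i+C'$, and finally $C=C_{n+1}$. $\square$

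No differentiability is needed, and the ratio $M/m_1$ is unrestricted. Theorem 1 of [5] follows by restricting each $f_i$ to a small interval around $r_i$ and extending it linearly. The bound above keeps the iterates in these intervals when $x_0$ is close to $r$.

For (1) we need an estimate that is independent of the dimension and allows coupled variables. Let $L$ be an SPD operator on a Euclidean space, with largest eigenvalue $\ell_{\max}$ and condition number $\chi$. Define the mutually dual norms
$$\|v\|_+^2=\langle v,Lv\rangle,\qquad\|v\|_-^2=\langle v,L^{-1}v\rangle.$$
Let $F(r)=0$, let $0<\delta\le\infty$, and put $\mathcal D=\{x:\|x-r\|_-\le\delta\}$. Assume that for all $x,y\in\mathcal D$,

$$\|F(x)-F(y)-L(x-y)\|_-\le\tfrac1{50}\|x-y\|_+, \tag{H1}$$

$$\langle L^{-1}(x-r),F(x)\rangle\ge\tfrac{49}{50}\|x-r\|^2. \tag{H2}$$

**Lemma 1** *Let $x$ and $x'=x+s$ lie in $\mathcal D$, where $s=-hF(x)\ne0$ and $h>0$. Put $\alpha=\langle s,F(x')-F(x)\rangle/\|s\|^2$. Then $0<\alpha\le1.02\,\ell_{\max}$, and $t=1/\alpha$ satisfies*
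$$t^2\|F(x')\|_-^2\le1.2\,t\|x'-r\|^2+0.31\|s\|_-^2.$$

**Proof.** Write $g=F(x)$, $e=x-r$, $e'=x'-r$, and
$$a=\|g\|_-^2,\quad b=\|g\|^2,\quad c=\|g\|_+^2,\quad\tau=b/c,\quad q=b^2/(ac)\in(0,1].$$
Then $\tau b=\tau^2c=aq$. By (H1), $|\alpha\tau-1|\le1/50$. This proves the first assertion and gives $t/\tau\le50/49$.

Put $P=\sqrt\tau\|e'\|$ and $S=\|s\|_-=h\sqrt a$. By (H1) with $y=r$ we have $\|g-Le\|_-\le\|Le\|_-/50$, and hence $\|g-Le\|_-\le\sqrt a/49$. Therefore $\langle e,g\rangle=(1+\eta)a$ with $|\eta|\le1/49$. Since $e'=e-hg$,
$$a\,|(1+\eta)\tau-hq|=\tau|\langle e',g\rangle|\le\tau\sqrt b\,\|e'\|\le\sqrt a\,P.$$
Writing $(1+\eta)(\tau-hq)=[(1+\eta)\tau-hq]-\eta hq$, we obtain
$$\sqrt a\,|\tau-hq|\le\tfrac{49}{48}P+\tfrac1{48}S.$$

Next,
$$\tau^2\|g+Ls\|_-^2=\tau^2(a-2hb+h^2c)=a(\tau-hq)^2+q(1-q)S^2,$$
while (H1) gives $\tau\|F(x')-g-Ls\|_-\le\tau h\sqrt c/50\le S/50$. Since $q(1-q)\le1/4$, the triangle inequality yields
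$$\tau\|F(x')\|_-\le\sqrt{(\tfrac{49}{48}P)^2+\tfrac14S^2}+\tfrac1{24}S.$$
Square this using $(u+v)^2\le1.1u^2+11v^2$, and multiply by $(t/\tau)^2$. Note that $(t/\tau)^2P^2\le\frac{50}{49}t\|e'\|^2$. The resulting coefficients are
$$1.1\cdot\tfrac{50}{49}\big(\tfrac{49}{48}\big)^2<1.2\qquad\text{and}\qquad\big(\tfrac{50}{49}\big)^2\big(\tfrac{1.1}4+\tfrac{11}{576}\big)<0.31.\qquad\square$$

**Theorem 2** *Assume (H1) and (H2). If $x_0\in\mathcal D$ and $\alpha_0\ge0.8\,\ell_{\max}$, then Algorithm 1 does not break down, its iterates stay in $\mathcal D$, and*
$$\|x_k-r\|_-^2\le\Big(1-\frac1{15\chi}\Big)^{k-1}\|x_0-r\|_-^2\qquad(k\ge1).$$

**Proof.** By (H2), $r$ is the only zero in $\mathcal D$, so we need only consider steps with $F(x_k)\neq0$. Put $e_k=x_k-r$, $t_k=1/\alpha_k$ and
$$V_k=\|e_k\|_-^2+\tfrac12\|s_{k-1}\|_-^2.$$
If $x_k\in\mathcal D$ and $t_k>0$, expanding $V_{k+1}$ and using (H2) gives

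$$V_{k+1}\le\|e_k\|_-^2-1.96\,t_k\|e_k\|^2+1.5\,t_k^2\|F(x_k)\|_-^2. \tag{6}$$

For $k=0$, (H1) gives
$$1.5\,t_0\|F(x_0)\|_-^2\le1.5\,(1.02)^2\,t_0\|e_0\|_+^2\le1.96\|e_0\|^2.$$
Hence $V_1\le\|e_0\|_-^2$ and $x_1\in\mathcal D$.

Now let $x_{k-1},x_k\in\mathcal D$ and $t_{k-1}>0$. Lemma 1 shows that $t_k>0$ and $t_k\|e_k\|^2\ge\|e_k\|_-^2/(1.02\chi)$. Combining the lemma with (6),
$$V_{k+1}\le\|e_k\|_-^2-0.16\,t_k\|e_k\|^2+0.465\|s_{k-1}\|_-^2\le\Big(1-\frac1{15\chi}\Big)V_k.$$
In particular $x_{k+1}\in\mathcal D$, and the induction continues. $\square$

A Lyapunov function of another type, a product of powers of the two extreme spectral components, was given for quadratics in [13].

## 3 Analysis for the matrix $p$-th root

Algorithm 1 for (1) is invariant under orthogonal similarity and under the scaling $(A,X,\alpha)\mapsto(c^pA,cX,c^{p-1}\alpha)$. We may thus assume that
$$X_r=\operatorname{diag}(r_1,\dots,r_n),\qquad 1=r_1\le\dots\le r_n=K,\qquad K=\kappa^{1/p}.$$
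The derivative $L=F'(X_r)$ acts entrywise:
$$(LE)_{ij}=\ell_{ij}E_{ij},\qquad\ell_{ij}=\sum_{a=0}^{p-1}r_i^ar_j^{p-1-a}.$$
It is SPD on $\mathbb R^{n\times n}$, with extreme eigenvalues $p$ and $pK^{p-1}$. Put $\gamma=1/51$, so that $e^\gamma-1\le1/50$.

**Lemma 2** *On $\mathbb R^{n\times n}$, the map (1) satisfies (H1) and (H2) with $\delta=\gamma p^{-3/2}K^{2-p}$. Every symmetric matrix in $\mathcal D$ is positive definite.*

**Proof.** Let $X=X_r+E\in\mathcal D$. Then

$$\|L^{-1}E\|\le\frac{\gamma K^{2-p}}{p^2},\qquad\frac{\|E\|}K\le\frac\gamma pK^{(1-p)/2}. \tag{7}$$

We have $F(X)=LE+\sum_{m=2}^pN_m(E,\dots,E)$, where
$$N_m(E_1,\dots,E_m)=\sum_{a_0+\dots+a_m=p-m}X_r^{a_0}E_1X_r^{a_1}\cdots E_mX_r^{a_m}.$$
This sum has $\binom pm\le p^m/m!$ terms, each of norm at most $K^{p-m}\prod_j\|E_j\|$. By (7),
$$|\langle L^{-1}E,N_m(E,\dots,E)\rangle|\le\frac{\gamma^{m-1}}{m!}\|E\|^2.$$
Summing over $m\ge2$ proves (H2).

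For (H1), write $F'(X)-L=\sum_{m\ge2}T_m$. Here $T_mS$ is the sum of the $m$ expressions $N_m(E,\dots,S,\dots,E)$. We claim that for all $U,S$,

$$|\langle U,T_mS\rangle|\le\frac{\gamma^{m-1}}{(m-1)!}\|U\|_+\|S\|_+. \tag{8}$$

For $m\ge3$ the left side is at most
$$\frac{p^m}{(m-1)!}K^{p-1}\Big(\frac{\|E\|}K\Big)^{m-1}\|U\|\|S\|.$$
So (8) follows from (7), from $(m-1)/2\ge1$, and from $p\|U\|\|S\|\le\|U\|_+\|S\|_+$.

For $m=2$ we use the weights. The sequence $r_i^a$ is nondecreasing in $a$, and $r_k^{p-1-a}$ is nonincreasing. Chebyshev's sum inequality and $r_j\ge1$ give
$$p\,\ell_{ik}\le\Big(\sum_{a=0}^{p-1}r_i^a\Big)\Big(\sum_{a=0}^{p-1}r_k^a\Big)\le\ell_{ij}\ell_{kj}.$$
Put $\hat U_{ij}=\ell_{ij}^{1/2}|U_{ij}|$, $\hat S_{ij}=\ell_{ij}^{1/2}|S_{ij}|$ and $\hat E_{ij}=\ell_{ij}^{-1/2}|E_{ij}|$. Then
$$\sum_{i,j,k}|U_{ij}E_{ik}S_{kj}|\le p^{-1/2}\langle\hat U,\hat E\hat S\rangle\le p^{-1/2}\delta\,\|U\|_+\|S\|_+.$$
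The coefficient of $U_{ij}E_{ik}S_{kj}$ in $\langle U,N_2(E,S)\rangle$ lies between 0 and $\binom p2K^{p-2}$. The term $N_2(S,E)$ is bounded in the same way. Since $2\binom p2K^{p-2}p^{-1/2}\delta\le\gamma$, (8) holds for $m=2$.

Summing (8) and using duality gives $\|(F'(X)-L)S\|_-\le\|S\|_+/50$. Integration along segments of the convex set $\mathcal D$ proves (H1).

Finally, $\ell_{ij}\le pK^{p-2}r_ir_j$, so $\|X_r^{-1/2}EX_r^{-1/2}\|^2\le pK^{p-2}\delta^2<1$. This proves the last assertion. $\square$

The matrices that commute with $A$ form an algebra $\mathcal C$, which contains $X_r$ and is mapped into itself by $F$.

**Lemma 3** *On $\mathcal C$, the map (1) satisfies (H1) and (H2) with $\delta=\gamma p^{-3/2}K^{-\max\{p-3,0\}/2}$. Every symmetric matrix in $\mathcal D$ is positive definite.*

**Proof.** Elements of $\mathcal C$ are block diagonal, with one block for each distinct eigenvalue $r_a$ of $X_r$. On that block $L$ is multiplication by $pr_a^{p-1}$. If $X=X_r+E\in\mathcal D$, then
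$$\|E_a\|\le(pr_a^{p-1})^{1/2}\delta\le\gamma r_a/p,$$
which gives the last assertion. For $X,Y\in\mathcal D$, the identity $X_a^p-Y_a^p=\sum_jX_a^j(X_a-Y_a)Y_a^{p-1-j}$ gives
$$\|X_a^p-Y_a^p-pr_a^{p-1}(X_a-Y_a)\|\le pr_a^{p-1}\big((1+\gamma/p)^{p-1}-1\big)\|X_a-Y_a\|.$$
The factor in parentheses is at most $1/50$. Thus (H1) and (H2) hold on each block, and we sum over the blocks. $\square$

We can now prove the main convergence result.

**Theorem 3** *Let $A$ be SPD, $p\ge2$ and $\chi=\kappa^{(p-1)/p}$. If $\alpha_0$ satisfies (2) and the real matrix $X_0$ satisfies (3), then Algorithm 1 for (1) does not break down, and*
$$\|X_k-X_r\|^2\le\chi\Big(1-\frac1{15\chi}\Big)^{k-1}\|X_0-X_r\|^2\qquad(k\ge1).$$
*If $X_0$ is symmetric, then every iterate is SPD.*

**Proof.** In the normalization above, (3) says that $\|X_0-X_r\|\le\sqrt p\,\delta$, with $\delta$ from Lemma 2 or Lemma 3. Moreover,
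$$p\|E\|_-^2\le\|E\|^2\le p\chi\|E\|_-^2.$$
Hence $X_0\in\mathcal D$, and (2) says that $\alpha_0\ge0.8\,\ell_{\max}$. Apply Theorem 2 on $\mathbb R^{n\times n}$ or on $\mathcal C$. The iteration preserves symmetry, so the last assertion follows from the lemmas. $\square$

## 4 Some related problems

Condition (3) can be checked without knowing $X_r$ when $X_0$ is SPD. Take orthonormal eigenbases with $X_0u_i=x_iu_i$ and $X_rv_j=r_jv_j$. Then
$$u_i^T(X_0^p-A)v_j=(x_i^p-r_j^p)\,u_i^Tv_j,\qquad u_i^T(X_0-X_r)v_j=(x_i-r_j)\,u_i^Tv_j.$$
Since $|x_i^p-r_j^p|\ge r_j^{p-1}|x_i-r_j|$, condition (3) holds whenever
$$\|X_0^p-A\|\le\frac{\lambda_{\min}\,\kappa^{-\nu}}{51p}.$$

The quadratic equation treated in [5] can also be freed from commutativity. Let $B$ and $C$ be symmetric, with $Q=B^2-4C$ SPD, and consider
$$X^2+\tfrac12(BX+XB)+C=(X+\tfrac12B)^2-\tfrac14Q=0.$$
Algorithm 1 is invariant under translations. By Theorem 3, if $\alpha_0\ge0.8\,\lambda_{\max}(Q)^{1/2}$, it converges to $(Q^{1/2}-B)/2$ from every $X_0$ within distance $\lambda_{\min}(Q)^{1/2}/204$ of that solution. If $B$ commutes with $C$ and $X_0$, the iterates are those for $X^2+BX+C=0$.

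## 5 Examples of nonconvergence

The first two constructions below depend on a small parameter $\varepsilon$ and on a few others. We write $P\simeq\varepsilon^jQ$ if $P/\varepsilon^j$ extends analytically to $\sqrt\varepsilon=0$, as a function of $\sqrt\varepsilon$ and the other parameters, with value $Q$ there. In these two constructions, $P=O(\varepsilon^j)$ means the same with $Q$ unspecified.

**Theorem 4** *For every $\rho>2$ there are piecewise linear functions $f_1,f_2$ satisfying (4), with $M_1/m_1=\rho$ and $M_2/m_2$ arbitrarily close to 1, for which Algorithm 1 has an orbit of period 10.*

**Proof.** Let $f_1$ be odd, with $f_1(x)=\rho x$ on $[0,1/(\rho-1)]$ and $f_1(x)=x+1$ beyond that interval. Its slopes lie in $[1,\rho]$, and $f_1(x)=x\pm1$ near $x=\pm1$. For $(a,b,u,v,w)$ near $(1,1,2,2,2)$, prescribe the sequence of period five
$$(\alpha_0,\dots,\alpha_4)=(a,\ \varepsilon^{-1},\ \varepsilon^{-2},\ b\varepsilon^{-2},\ \varepsilon^{-1}).$$

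*First variable.* Put $\Pi=\prod_{k=1}^4(1-1/\alpha_k)$ and $g_0=2\Pi/(1+\Pi(1-1/a))$. Let $x_0=g_0-1$, $g_k=f_1(x_k)$ and $x_{k+1}=x_k-g_k/\alpha_k$. Then $x_0$ is near $1$ and $x_1,\dots,x_5$ are near $-1$. Thus $g_1=(1-1/a)g_0-2$ and $g_5=\Pi g_1=-g_0$, so $x_5=-x_0$.

For $0\le k\le4$ we have $g_k^2\simeq G^2$, where $G=2/(2-1/a)$. The secant slope is $O(1)$ over step 0 and equals 1 over steps 1 to 4.

*Second variable.* Prescribe the sequence of period five
$$(y_0,\dots,y_4)=(-\varepsilon^{5/2}u,\ \varepsilon^{1/2}u,\ -\varepsilon^{-1/2}v,\ \varepsilon^{5/2}w,\ \varepsilon^{7/2}u).$$
The values that $f_2$ must take at these points are $h_k=\alpha_k(y_k-y_{k+1})$, that is,
$$h_0=-a\varepsilon^{1/2}u(1+\varepsilon^2),\qquad h_1=\varepsilon^{-3/2}(v+\varepsilon u),\qquad h_2=-\varepsilon^{-5/2}(v+\varepsilon^3w),$$
$$h_3=b\varepsilon^{1/2}(w-\varepsilon u),\qquad h_4=\varepsilon^{3/2}u(1+\varepsilon).$$
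The secant slopes $\sigma_k=\alpha_k(1-h_{k+1}/h_k)$ satisfy
$$\sigma_0\simeq\varepsilon^{-2}v/u,\quad\sigma_1-\varepsilon^{-2}\simeq\varepsilon^{-1}(1-u/v),\quad\sigma_2\simeq\varepsilon^{-2},\quad\sigma_3\simeq b\varepsilon^{-2},\quad\sigma_4\simeq a\varepsilon^{-2}.$$

*Consistency.* Let $\bar\alpha_{k+1}$ be the weighted mean (5) for these data. Then
$$\varepsilon\bar\alpha_1\simeq\frac{a^2uv}{G^2},\quad\varepsilon(\bar\alpha_2-\varepsilon^{-2})\simeq1-\frac uv,\quad\varepsilon^2\bar\alpha_3\simeq1,\quad\varepsilon\bar\alpha_4\simeq\frac{b^3w^2}{G^2},\quad\bar\alpha_5\simeq1.$$
With these scalings, the equations $\bar\alpha_k=\alpha_k$, $1\le k\le5$, reduce at $\varepsilon=0$ to
$$a^2uv=G^2,\qquad u=v,\qquad b=1,\qquad b^3w^2=G^2,\qquad a=1.$$
The point $(1,1,2,2,2)$ is a solution with nonsingular Jacobian. By the implicit function theorem, the equations have a nearby solution for all small $\varepsilon>0$.

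For this solution $h_k=\varepsilon^{-2}y_k(1+o(1))$. Any two of $y_0,\dots,y_4$ either have opposite signs or have different orders of magnitude. Hence the piecewise linear function through $(0,0)$ and the points $(y_k,h_k)$ has all its slopes equal to $\varepsilon^{-2}(1+o(1))$. Extend it with slope $\varepsilon^{-2}$ and call it $f_2$.

Five steps of Algorithm 1 now map $(x_0,y_0,\alpha_0)$ to $(-x_0,y_0,\alpha_0)$. Since $f_1$ is odd, five more steps close the orbit. $\square$

For (1) we again write $K=\kappa^{1/p}$. Li, Jiang and Hong [9] found an orbit of period seven for the normalized iteration on quadratics, along which the method converges. In the next lemma the iterates themselves are periodic.

**Lemma 4** *Let $p\ge3$ and $A=\operatorname{diag}(1,K^p,1,K^p,1,K^p)$. For all large $K$, Algorithm 1 has an orbit of period seven that starts with an $\alpha_0$ satisfying (2) and with $\|X_0-X_r\|\le C_pK^{2-p}$.*

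**Proof.** *Reduction to three variables.* Consider
$$X=\begin{pmatrix}1&\Lambda u_1\eta&\Lambda x\\0&K&\Lambda u_2\eta\\0&0&1\end{pmatrix}\oplus\begin{pmatrix}K&\Lambda u_3\eta&\Lambda y\\0&1&\Lambda u_4\eta\\0&0&K\end{pmatrix},\qquad\sum_ju_j^2=1.$$
Let $\ell=(K^p-1)/(K-1)$. Let $H_1$ and $H_2$ be the second divided differences of $t\mapsto t^p$ at $(1,K,1)$ and $(K,1,K)$. Both are at least $K^{p-2}$. Put
$$\varepsilon=p/\ell,\qquad\beta=pK^{p-1}/\ell,\qquad h_1=\Lambda H_1u_1u_2/p,\qquad h_2=\Lambda H_2u_3u_4/p.$$
Multiplying out the triangular blocks shows that the iteration preserves this family. In the coordinates $(x,\eta,y)$ it is exactly Algorithm 1 for the map
$$(x,\eta,y)\mapsto(a,\ \eta/\varepsilon,\ d),\qquad a=x+h_1\eta^2,\qquad d=\beta y/\varepsilon+h_2\eta^2,$$
with every $\alpha_k$ divided by $p$.

Any nonzero $h_1,h_2$ can be realized. Take $\Lambda=2p(|h_1|/H_1+|h_2|/H_2)$, $u_1^2=u_2^2=p|h_1|/(\Lambda H_1)$ and $u_3^2=u_4^2=p|h_2|/(\Lambda H_2)$, with suitable signs. Also $(\varepsilon,\beta)\to(0,p)$ as $K\to\infty$. We treat $\varepsilon$ and $\beta$ as independent parameters.

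Let $\hat\alpha_k$ be the slope of the original iteration divided by $\ell$. Then
$$x_{k+1}=x_k-\frac{\varepsilon a_k}{\hat\alpha_k},\qquad\eta_{k+1}=\Big(1-\frac1{\hat\alpha_k}\Big)\eta_k,\qquad d_{k+1}=\Big(1-\frac\beta{\hat\alpha_k}\Big)d_k+h_2(\eta_{k+1}^2-\eta_k^2).$$
For any constant $c$,

$$\hat\alpha_{k+1}-c=\frac{(\varepsilon-c)a_k^2+(1-c)\eta_k^2/\varepsilon^2+(\beta-c)d_k^2+(h_1a_k+h_2d_k)\eta_k(\eta_k+\eta_{k+1})}{a_k^2+\eta_k^2/\varepsilon^2+d_k^2}. \tag{9}$$

*Seven steps.* Start from $x_0=1$, $\eta_0=\varepsilon^{3/2}z$, $d_0=\varepsilon^{3/2}\omega$ and $\hat\alpha_0=2\varepsilon$. Define
$$\mu=1-\frac1\beta,\qquad Z=\frac z{2(1+z^2)},\qquad\xi=zZ-h_1Z^2,\qquad b_2=-\frac{1+h_1zZ}{z^2},\qquad b_3=\beta h_2^2Z^2,$$
$$b_4=\frac{(1-\beta)b_2^2}{\beta^2h_2^2Z^2},\qquad D=-\frac{\mu^2b_2^2}{h_2},\qquad W=\mu^2Zb_2b_3.$$
We work where $\beta>1$ and $z,h_2,b_2,\xi$ are nonzero. The recurrences give the following leading terms, in the sense of $\simeq$. In rows 2 to 4 the last entry means $\hat\alpha_k-c\simeq\varepsilon b_k$, with $c=1$ or $c=\beta$.

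| $k$ | $x_k$ | $\eta_k$ | $d_k$ | $\hat\alpha_k$ |
|---|---|---|---|---|
| 1 | $1/2$ | $-\varepsilon^{1/2}z/2$ | $O(\varepsilon^{1/2})$ | $\varepsilon(1+z^2)$ |
| 2 | $zZ$ | $\varepsilon^{-1/2}Z$ | $\varepsilon^{-1}h_2Z^2$ | $1+\varepsilon b_2$ |
| 3 | $\xi$ | $\varepsilon^{1/2}Zb_2$ | $-\varepsilon^{-1}\beta h_2Z^2$ | $1+\varepsilon b_3$ |
| 4 | $\xi$ | $\varepsilon^{3/2}Zb_2b_3$ | $\varepsilon^{-1}\beta(\beta-1)h_2Z^2$ | $\beta+\varepsilon b_4$ |
| 5 | $\xi$ | $\varepsilon^{3/2}\mu Zb_2b_3$ | $D$ | $\beta+O(\varepsilon^2)$ |
| 6 | $\xi$ | $\varepsilon^{3/2}W$ | $O(\varepsilon^2)$ | $\beta D^2/(\xi^2+D^2)$ |
| 7 | $\xi$ | $\varepsilon^{3/2}W\big(\mu-\xi^2/(\beta D^2)\big)$ | $O(\varepsilon^2)$ | $\varepsilon(1+W^2/\xi^2)$ |

Here $a_k$ has the same leading term as $x_k$, except that $a_2\simeq\varepsilon^{-1}h_1Z^2$. The last column comes from (9), with these leading terms:

| $k$ | $c$ | numerator | denominator |
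|---|---|---|---|
| 0 | $0$ | $\varepsilon(1+z^2)$ | $1$ |
| 1 | $1$ | $-(1+h_1zZ)/4$ | $\varepsilon^{-1}z^2/4$ |
| 2 | $1$ | $\varepsilon^{-2}Z^4[-h_1^2+(\beta-1)h_2^2+h_1^2+h_2^2]$ | $\varepsilon^{-3}Z^2$ |
| 3 | $\beta$ | $\varepsilon^{-1}(1-\beta)Z^2b_2^2$ | $\varepsilon^{-2}\beta^2h_2^2Z^4$ |
| 4 | $\beta$ | $O(1)$ | $\varepsilon^{-2}\beta^2(\beta-1)^2h_2^2Z^4$ |
| 5 | $0$ | $\beta D^2$ | $\xi^2+D^2$ |
| 6 | $0$ | $\varepsilon(\xi^2+W^2)$ | $\xi^2$ |

Every division is by a quantity with nonzero leading coefficient. This gives the analyticity required by $\simeq$.

*Closing the orbit.* The state $(x,\eta,d,\hat\alpha)$ determines $y$, so the orbit closes if
$$x_7=1,\qquad\hat\alpha_7/\varepsilon=2,\qquad\eta_7/\varepsilon^{3/2}=z,\qquad d_7/\varepsilon^{3/2}=\omega.$$
At $\varepsilon=0$ these equations become
$$\xi=1,\qquad W^2=\xi^2,\qquad W\big(\mu-\xi^2/(\beta D^2)\big)=z,\qquad\omega=0.$$
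We solve them for $(h_1,h_2,z,\omega)$ with $z,h_2>0$. The first gives $h_1=(zZ-1)/Z^2$, and so $b_2=1/(2zZ)$. The second then gives $W=1$ and $h_2^2=2z/(\mu^2\beta Z^2)$. The third becomes
$$z+\frac{8z^7}{\mu^6\beta^2(1+z^2)^2}=\mu.$$
Its left side increases from 0 to $\infty$ with positive derivative, so it has a simple positive root. At each elimination the derivative with respect to the eliminated variable is nonzero. Hence the Jacobian of the four equations is nonsingular.

The implicit function theorem at $(\varepsilon,\beta)=(0,p)$ gives a periodic orbit for all large $K$. The parameters $h_1,h_2$ remain bounded, so $\Lambda$ is at most a constant times $K^{2-p}$.

Now start this orbit at row 5. There $(x,\eta,y)\to(1,0,0)$, so the distance to $X_r$ is $\Lambda(1+o(1))$. The original slope is $\ell\hat\alpha_5=pK^{p-1}(1+o(1))$, which satisfies (2). $\square$

**Lemma 5** *Let $p\ge4$, $A=\operatorname{diag}(1,K^p,K^p)$ and $\alpha_0=0.8\,pK^{p-1}$. For all large $K$ there is an $X_0$ commuting with $A$, with $\|X_0-X_r\|\le C_pK^{(3-p)/2}$, from which Algorithm 1 breaks down. For even $p$, this $X_0$ is diagonal and positive definite.*

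**Proof.** Identify complex numbers with real $2\times2$ matrices in the usual way, and take $X=(1+e)\oplus K(1+\zeta)$ with $e\in\mathbb R$ and $\zeta\in\mathbb C$. Put $\Gamma=K^{p-1}$, $\phi(\zeta)=((1+\zeta)^p-1)/p$ and $\tilde\alpha_k=\alpha_k/p$. Then
$$e_{k+1}=e_k-\phi(e_k)/\tilde\alpha_k,\qquad\zeta_{k+1}=\zeta_k-\Gamma\phi(\zeta_k)/\tilde\alpha_k.$$
The number $\tilde\alpha_{k+1}$ is the weighted mean of $\phi[e_k,e_{k+1}]$ and $\Gamma\operatorname{Re}\phi[\zeta_k,\zeta_{k+1}]$, where brackets denote divided differences. The weights are $\phi(e_k)^2$ and $2K^2\Gamma^2|\phi(\zeta_k)|^2$.

Let $\omega=-1$ for even $p$ and $\omega=\mathrm i$ for odd $p$. The function $\psi(u)=\operatorname{Re}\big(\phi(\omega u)/(\omega u)\big)$ is positive for small $u>0$. For even $p$ it is negative when $u>2$. For odd $p$ it is negative when $\pi<p\arctan u<2\pi$. Fix $0<u_1<u_2$ with $\psi(u_1)>0>\psi(u_2)$. Then fix $C$ so large that the same signs hold at $u_1^*$ and $u_2^*$, where
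$$u^*=\frac u{(1+32u^2/C^2)(1+2u^2/C^2)}.$$

Start from $e_0=CK\Gamma^{-1/2}$ and $\zeta_0=-4\omega u\Gamma^{-2}$, with $u\in[u_1,u_2]$. The distance to $X_r$ is of order $K^{(3-p)/2}$. Since $p\ge4$, we have $e_0\to0$. As $K\to\infty$, uniformly in $u$,
$$e_1/e_0\to1,\qquad\Gamma^2\zeta_1\to\omega u,\qquad\tilde\alpha_1\to1+32u^2/C^2,$$
$$\Gamma\zeta_2\to-\frac{\omega u}{1+32u^2/C^2},\qquad\tilde\alpha_2\to1+2u^2/C^2,\qquad\zeta_3\to\omega u^*.$$
Also $e_2,e_3\to0$. In $\tilde\alpha_3$ the first weight tends to zero, while the second has order $K^2$. Therefore $\tilde\alpha_3/\Gamma\to\psi(u^*)$.

For large $K$, $\alpha_3$ is thus a continuous function of $u$ that changes sign, so it vanishes for some $u$. At that point $F(X_3)\ne0$, because $F(X_3)=0$ would imply $\alpha_3=\alpha_2>0$. $\square$

**Theorem 5** *For each $p\ge2$ there is a constant $C_p$ with the following property. For every $\kappa\ge1$ and each of the two cases in (3), there are a diagonal SPD matrix $A$ of order at most 6 with $\lambda_{\min}=1$ and condition number $\kappa$, an $\alpha_0$ satisfying (2), and a real $X_0$, commuting with $A$ in the second case, such that*
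$$\|X_0-X_r\|\le C_p\,\kappa^{-\nu}$$
*and Algorithm 1 does not converge to $X_r$.*

**Proof.** If $\nu>0$ and $\kappa$ is large, use Lemma 4 or Lemma 5. In the remaining cases $\kappa^\nu$ is bounded in terms of $p$. Take $A=\operatorname{diag}(1,1,\kappa)$ and $X_0=R\oplus K$, where $R$ is the plane rotation through $2\pi/p$. This is another $p$-th root of $A$, so the method stops there. It commutes with $A$ and lies at distance $2\sqrt2\sin(\pi/p)$ from $X_r$. $\square$

## 6 Final remarks

Theorems 1 and 4 show that 2 is the threshold for global convergence on separable problems under (4). The boundary case $M_i=2m_i$ is not settled here.

Theorems 3 and 5 determine the worst-case radius of convergence for (1) up to a factor that depends only on $p$. The examples of Lemma 4, and those of Lemma 5 for odd $p$, use nonsymmetric starting matrices. We have not decided whether the corresponding exponents can be lowered when $X_0$ is required to be symmetric.

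The numerical constants have not been optimized, and for symmetric starts the asymptotic factor of [12] is better than the nonasymptotic one in Theorem 3. Finally, the starting matrix $\kappa_1I+\kappa_2A$ used in the experiments of [5] need not satisfy (3). Our results do not prove the global convergence observed there.
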